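# The Exact Sample-Size Threshold of Graphical Model Selection for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including its leading constant, the sample size needed to recover the conditional independence graph (CIG) of a $p$-dimensional stationary Gaussian time series with error probability $\delta$. Every edge has partial coherence at least $\rho$, and the spectral density matrix (SDM) is nonparametric. The threshold $N_0$ solves an explicit scalar equation. For fixed $\delta$ and small $\rho$ it is asymptotic to $(6+4\sqrt2)\rho^{-2}\log p$. We prove that the minimax sample size is $(1+o(1))N_0$ if and only if the correlation width $\mu$ is $o(\min\{\rho L^{3/2},L/\rho\})$, where $L=\log(p/\delta)$. This holds for bounded-degree forests with weak or strong edges, and for all bounded-degree graphs when $(1+\mu)\rho^2$ is below a constant. For larger $\mu$ we prove lower bounds that exceed $N_0$ by polynomial factors.

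## 1. Introduction

The CIG of a stationary process $\mathbf x[n]=(x_1[n],\dots,x_p[n])^T$ joins two components when they are dependent given the entire trajectories of all the others [1]. Graphical model selection is the task of recovering this graph from $N$ consecutive samples. We ask how large $N$ must be, and when temporal correlation changes the answer.

Hannak, Jung and Goertz [2], adapting the i.i.d. argument of [3], gave the necessary condition $N>(\log\binom p2-1)/(4\rho^2)$. They also gave the sufficient condition $N>32B^4\rho^{-2}\log(2p^2/\delta)$, where $B$ bounds the spectrum. The latter covers graphs of degree one and processes obtained by passing white noise through one common scalar filter. From this case they suggested that the required sample size does not depend on the correlation width in general.

The sufficient conditions for general spectra in [4, 5] do grow with the correlation width, and [5] leaves this discrepancy for future work. Later papers analyze penalized estimators [6, 7], inference for partial coherences and spectral precision matrices [8, 9], and a block-i.i.d. approximation of the process [10]. For i.i.d. data, see [11] for sample-size bounds and [12] for error exponents on trees. To our knowledge, neither the leading constant for time series nor the range of correlation widths in which it is valid was known.

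We obtain both, for the nonparametric class of [2]. The two bounds of [2] are replaced by a single threshold, which depends neither on $B$ nor on the degree. The suggestion of [2] is correct, including the constant, below an explicit critical width. It fails from that width on.

Several ingredients are borrowed. The weak-edge form of the threshold parallels the exact-recovery boundary for sparse Gaussian means [13, 14]. Testing between finite nets goes back to Le Cam and Birgé [15], and our net uses randomized rounding in the manner of Maurey. Spectral formulas for Chernoff exponents appear in [16]. The bias correction follows [17] and has frequency-domain relatives in [8, 9]. Random-sign alternatives are due to Ingster [18].

Section 2 defines the problem. Section 3 states the results, and Section 4 proves them.

**Notation.** Logarithms are natural, $[p]=\{1,\dots,p\}$, and $\chi_m(\theta)=e^{-2\pi\mathrm i m\theta}$. For a matrix $A$, $A_U$ is a principal submatrix and $\|A\|_\infty$ is the largest modulus of an entry, as in [5]. For a function of $\theta\in[0,1)$, put $\|W\|_2^2=\int\|W\|_F^2$ and $\|W\|_{\sup}=\sup\|W\|_F$. All such functions below have real Fourier coefficients, $W=\sum_mW_m\chi_m$. The block Toeplitz matrix $T(W)=(W_{n-n'})_{n,n'\in[N]}$ satisfies $\|T(W)\|_F\le\sqrt N\|W\|_2$ and $\|T(W)\|_{\rm op}\le\|W\|_{\sup}$.

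## 2. Problem Formulation

Let $\mathbf x[n]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with autocorrelation $R[m]=\mathrm E\{\mathbf x[m]\mathbf x^T[0]\}$ and SDM $S=\sum_mR[m]\chi_m$. We require

$$I\preceq S(\theta)\preceq BI,\qquad \sum_m|m|\,\|R[m]\|_\infty\le\mu. \tag{1}$$

The moment bound $\mu$ measures the correlation width. With $K=S^{-1}$, the partial coherence of nodes $i\ne j$ is

$$\Gamma_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}.$$

The pair $\{i,j\}$ is an edge of the CIG exactly when $\Gamma_{ij}\not\equiv0$ [1]. Since $1-|\Gamma_{ij}|^2\ge4\det K_{\{i,j\}}/(\operatorname{tr}K_{\{i,j\}})^2$, we have $|\Gamma_{ij}|\le\beta:=(B-1)/(B+1)$.

Let $\mathcal M$ be the class of processes that satisfy (1), have maximum degree at most $d$, and have $\|\Gamma_{ij}\|_2\ge\rho$ on every edge. Let $\mathcal M_F$ be the subclass whose CIG is a forest. The two classes coincide for $d=1$.

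For either class, $p_{\rm err}(N)$ is the minimax probability of selecting a wrong graph from $\mathbf X=(\mathbf x[1],\dots,\mathbf x[N])$. It is nonincreasing in $N$. Define

$$N^*=\min\{N:p_{\rm err}(N)\le\delta\},\qquad L=\log\frac p\delta,\qquad L'=\log\frac{p^2}\delta .$$

We fix $d\ge1$, $B>1$ and $\bar\rho<\beta$. Limits are taken along arbitrary sequences of $p\ge2$, $\delta\in(0,\frac14]$, $\rho\in(0,\bar\rho]$ and $\mu\ge0$ for which $L\to\infty$.

## 3. Main Results

Let $N_0=N_0(\rho)$ be the unique positive solution of

$$\operatorname{arcosh}\big((p^2/\delta)^{1/N_0}\big)+\operatorname{arcosh}\big((p/\delta)^{1/N_0}\big)=\operatorname{artanh}\rho, \tag{2}$$

and define the critical width

$$\mu_c=\min\{\rho L^{3/2},\,L/\rho\}.$$

### 3.1. Necessary Conditions for Reliable Selection

**Theorem 3.1.** *Statements (a)–(c) hold for both $\mathcal M$ and $\mathcal M_F$.*

*(a) For every $\mu$, $N^*\ge(1-o(1))N_0$. If $\delta$ and $\varepsilon>0$ are fixed and $N\le(1-\varepsilon)N_0$, then $p_{\rm err}(N)\to1$.*

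*(b) If $\liminf\mu/\mu_c>0$, then $\liminf N^*/N_0>1$.*

*(c) There is $c=c(B)>0$ such that, for large $L$,*
$$N^*\ge c\left(\frac{(\mu L)^{2/5}}{\rho^{12/5}}+\frac\mu\rho\right).$$

*(d) Let $B\ge d+2$, $\rho\le\frac14$ and $\mu\ge C_0/\rho^2$, with $C_0$ a suitable absolute constant. For the class $\mathcal M$ and fixed $\delta$,*
$$N^*\ge(1-\delta-o(1))\,\frac{(d+1)\log p}{4\rho^2\log(d+2)}.$$

### 3.2. Sufficient Conditions for Reliable Selection

The selection scheme is built from a test on a few components. Let $\mathcal S_q$ be the convex set of $q\times q$ SDMs satisfying (1), and put

$$F(A)=(A^{-1})_{12}\big/\sqrt{(A^{-1})_{11}(A^{-1})_{22}}.$$

The two hypotheses are

$$\mathcal H_0=\{S\in\mathcal S_q:F(S)\equiv0\},\qquad \mathcal H_1=\{S\in\mathcal S_q:\|F(S)\|_2\ge\rho\}.$$

Write $P_S$ and $f_S$ for the law and density of $N$ samples. Lemma 4.4 provides a finite net $\mathcal N_q\subset\mathcal S_q$. The *local test* on an ordered list $U=(i,j,\dots)$ of $q$ nodes *fires* if

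$$\max_{S\in\mathcal N_q\cap\mathcal H_1}f_S(\mathbf X_U)\ \ge\ p\max_{S\in\mathcal N_q\cap\mathcal H_0}f_S(\mathbf X_U). \tag{3}$$

When $(1+\mu)\rho^2$ is small, the scheme has three steps, specified in Section 4.2:

- compute a bias-corrected estimate of every partial coherence;
- decide each pair whose estimate is not close to a threshold;
- decide each remaining pair by applying (3) to the pair and its neighbors found so far.

Otherwise, for forests, we declare a pair $i<j$ an edge when two conditions hold: the test on $(i,j)$ fires, and the test on $(i,j,l)$ fires for every third node $l$ for which the test on $(i,l)$ fires.

**Theorem 3.2.** *There is $c_0=c_0(d,B)>0$ with the following property. Consider either the class $\mathcal M_F$, or the class $\mathcal M$ with $(1+\mu)\rho^2\le c_0$. If $\mu=o(\mu_c)$, then for every fixed $\varepsilon\in(0,1]$,*
$$p_{\rm err}\big(\lceil(1+\varepsilon)N_0\rceil\big)=o(\delta).$$

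Combining this with Theorem 3.1(a), and with (b) along subsequences, gives the main conclusion.

**Corollary 3.3.** *For the class $\mathcal M_F$, and for the class $\mathcal M$ with $(1+\mu)\rho^2\le c_0$,*
$$N^*=(1+o(1))N_0\quad\Longleftrightarrow\quad\mu=o\big(\min\{\rho L^{3/2},L/\rho\}\big).$$

**Discussion.** As $\rho\to0$, we have $N_0\sim2(\sqrt L+\sqrt{L'})^2/\rho^2$. For fixed $\delta$ this is $(6+4\sqrt2)\rho^{-2}\log p$, where the bounds of [2] have the constants $1/2$ and $64B^4$. The corollary also covers fixed $\rho$. If $p$ is fixed too, it gives $N^*\sim\log(1/\delta)/\log\cosh(\frac12\operatorname{artanh}\rho)$.

The two terms of $\mu_c$ have different causes. At $\mu\asymp\rho L^{3/2}$, the unknown lag profile of an edge carries as much entropy as its location. At $\mu\asymp L/\rho$, a fixed fraction of its coherence can sit at lags longer than the record. Neither effect occurs in the scalar-filter model of [2], where coherence is constant in frequency.

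The restriction on $\mu\rho^2$ for general graphs cannot be dropped. Take $d$ large, $B\ge d+2$, $\mu=C_0/\rho^2$, and $\rho\to0$ with $\rho^2\log p\to\infty$. Then $\mu=o(\mu_c)$, but Theorem 3.1(d) makes $N^*/N_0$ at least of order $d/\log d$.

## 4. Proofs

Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $B$, and $o(\cdot)$ terms are uniform over the process class.

Put $\psi=\log\cosh$ and $\zeta=\operatorname{artanh}\rho$. Equation (2) says that there are $z_0,y_0>0$ with

$$z_0+y_0=\zeta,\qquad N_0\psi(z_0)=L',\qquad N_0\psi(y_0)=L.$$

Both $\psi$ and $\operatorname{artanh}$ are convex for nonnegative arguments and vanish at $0$. Since $L\le L'\le2L$, this gives

$$y_0\le z_0\le2y_0,\qquad N_0\asymp L/\rho^2,\qquad N_0(\lambda\rho)\ge N_0(\rho)/\lambda\quad(0<\lambda\le1). \tag{4}$$

From $\psi(x)\le x^2/2$ we get

$$\rho\sqrt{N_0/2}\ge(1-\rho^2)(\sqrt L+\sqrt{L'}), \tag{5}$$

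and the ratio of the two sides tends to one as $\rho\to0$.

For positive definite $A_0,A_1$, let $A(t)=tA_0+(1-t)A_1$ and

$$J_s(A_0,A_1)=\tfrac12\big[\log\det A(s)-s\log\det A_0-(1-s)\log\det A_1\big].$$

Centered real Gaussian densities with these covariances satisfy $\int f_1^sf_0^{1-s}=e^{-J_s}$. Differentiating $\log\det A(t)$ twice gives

$$J_s=\frac12\int_0^1(\min\{s,t\}-st)\,\|A(t)^{-1/2}(A_1-A_0)A(t)^{-1/2}\|_F^2\,dt. \tag{6}$$

In particular, $J_s\ge c\|A_1-A_0\|_F^2$ if $s\in[\frac12,\frac23]$ and both spectra lie in $[1,B]$.

### 4.1. Proof of Theorem 3.1

Let $w=(B+1)/2$. An *edge with profile* $g=\sum_{m\ge0}g_m\chi_m$ is a bivariate process with SDM $w\left(\begin{smallmatrix}1&g\\ \bar g&1\end{smallmatrix}\right)$. Denote the law of $N$ samples by $P^g$. The constraints of the class hold if

$$\|g\|_{\sup}\le\beta,\qquad\|g\|_2\ge\rho,\qquad2w\sum_m m|g_m|\le\mu,$$

and we then call $g$ *admissible*.

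We use the Salem–Zygmund bound [19]: if a trigonometric polynomial of degree at most $n$ has unit $L^2$ norm and its coefficients are given independent random signs, its supremum is at most $C\sqrt{\log 2n}$ with probability at least $\frac12$.

**Lemma 4.1.** *Let $\nu$ be the law of $N$ samples of white noise with variance $v\in[1,B]$, and let $P_0=\nu\otimes\nu$. Let $P_1$ be a mixture of laws $P^g$ over admissible profiles with common magnitudes $|g_m|$. Suppose that a law $Q\ll P_0$ has both marginals equal to $\nu$ and that, for some fixed $a>0$, the event*
$$A=\{dP_1/dP_0>4p,\ \ \log(dQ/dP_0)\le L'-aL\}$$
*has $Q(A)\to1$. Then a prior on $\mathcal M_F$, built from these edges and isolated white nodes, has Bayes error above $\delta$ for large $L$. For fixed $\delta$, this error tends to one.*

*Proof.* Let $t=\lfloor(p-2)/8\rfloor$. Draw $k$ uniformly from $\{t,\dots,2t+1\}$, then a uniform matching $G$ with $k$ edges, then independent profiles for its edges. The resulting process is in $\mathcal M_F$.

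With probability $(t+1)/(t+2)$ we have $k\le2t$. In that case the isolated nodes form $M\ge p^2/8$ pairs. Adding one such pair $e$ to $G$ divides the prior weight by $\binom{p-2k}2/(k+1)\le4p$. The maximum a posteriori rule therefore errs if $\mathbf X_e\in A$ for some such $e$.

Let $Y=\sum_e\phi(\mathbf X_e)$ with $\phi=1_A\,dQ/dP_0$. Then $\mathrm EY=MQ(A)$ and $\mathrm E\phi^2\le e^{L'-aL}$. Two distinct pairs share at most one node, so the marginal condition gives $\mathrm E\,\phi(\mathbf X_e)\phi(\mathbf X_{e'})\le1$. By $\Pr(Y>0)\ge(\mathrm EY)^2/\mathrm EY^2$, the Bayes error is at least

$$\frac{t+1}{t+2}\,Q(A)^2\,\frac{\delta}{\delta+8e^{-aL}}.$$

Both claims follow, since $\delta\le\frac14$. ∎

**Part (a).** Fix $\varepsilon\in(0,\frac14]$ and let $N=\lfloor(1-\varepsilon)N_0\rfloor$. Define $z>0$ by $N\psi(z)=L'-\varepsilon L/2$. Then $z\ge z_0$. Also $z\le\zeta$ for large $L$, because $N_0\psi(\zeta)\ge L+L'\ge\frac32L'$. Hence $N\psi(\zeta-z)\le(1-\varepsilon)L$.

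Put $r=\tanh z$ and $v=w(1-\rho^2)/(1-\rho r)\in[1,B]$. Let $P_1$ have the constant profile $\rho$, and let $Q$ be i.i.d. with covariance $v\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)$. The Kullback–Leibler divergences are

$$D(Q\|P_0)=N\psi(z),\qquad D(Q\|P_1)=N\log\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}}=N\psi(\zeta-z).$$

Under $Q$, therefore, $\log(dQ/dP_0)$ has mean $L'-\varepsilon L/2$, and $\log(dP_1/dP_0)$ has mean at least $\log p+\varepsilon L/2$. The three covariances differ by $O(\rho)$, so both variances are $O(N\rho^2)=O(L)$. Chebyshev's inequality and Lemma 4.1 prove (a).

**Part (b).** By passing to subsequences, it suffices to treat two cases, with $a>0$ fixed.

*Case 1: $\mu\ge aL/\rho$.* Let $M=\lceil2N_0\rceil$ and $g=\rho(\lambda+\sqrt{1-\lambda^2}\,\chi_M)$. By (4) and $\bar\rho<\beta$, this profile is admissible for some fixed $\lambda<1$. For $N\le M$, its law equals that of the constant profile $\lambda\rho$. Use the prior from (a) at strength $\lambda\rho$, whose Bayes error is nonincreasing in $N$. With (4), this gives $N^*\ge\min\{2,(1-o(1))/\lambda\}N_0$.

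*Case 2: $\mu\ge a\rho L^{3/2}$ and $\mu\rho=o(L)$.* Here $\rho^2\sqrt L\to0$. Let $n=\lfloor a'L\rfloor$ and $h_\sigma=n^{-1/2}\sum_{m=1}^n\sigma_m\chi_m$ for $\sigma\in\{\pm1\}^n$. At least half of the sign vectors satisfy $\|h_\sigma\|_{\sup}\le C\sqrt{\log2n}=o(1/\rho)$. For these, $\rho h_\sigma$ is admissible if the constant $a'>0$ is small.

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. So for any small fixed $b>0$ we can select among these vectors a code with distance at least $n/4$ and cardinality $e^H$, where $H=(b+o(1))L$.

Let $N=\lfloor(1+\varepsilon)N_0\rfloor$, and define $r>0$ by $Nr^2/2=L'+H-\varepsilon L$. Asymptotic equality in (5) gives

$$(\rho-r)\sqrt{N/2}=\sqrt L-\big(\sqrt{L'+H}-\sqrt{L'}\big)+(O(\varepsilon)+o(1))\sqrt L.$$

If $\varepsilon>0$ is small relative to $b$, it follows that

$$r\le\rho,\qquad N(\rho-r)^2/2\le(1-2\varepsilon)L. \tag{7}$$

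Take $v=w$. Let $P_1$ and $Q$ be the uniform mixtures of $P^{\rho h_\sigma}$ and $P^{rh_\sigma}$ over the code. Both marginals of $Q$ equal $\nu$.

The covariance of $P^{th_\sigma}$ is $w(I+tE_\sigma)$, where $\operatorname{tr}E_\sigma=0$ and $\rho\|E_\sigma\|_{\rm op}\to0$. Since $n=o(N)$, also $\operatorname{tr}E_\sigma^2=(2-o(1))N$. For $t\in\{r,\rho\}$, the mean of $\log(dP^{th_\sigma}/dP_0)$ under $P^{rh_\sigma}$ is

$$\frac12\sum_\lambda\Big[\frac{(1+r\lambda)t\lambda}{1+t\lambda}-\log(1+t\lambda)\Big]=N\Big(rt-\frac{t^2}2\Big)+o(L), \tag{8}$$

where $\lambda$ runs over the eigenvalues of $E_\sigma$. The variance is $O(L)$.

Let $f_\sigma$ be the density of $P^{rh_\sigma}$. Distinct codewords have $\|E_\sigma-E_{\sigma'}\|_F^2\ge2(N-n)$. By (6), for small $b$,

$$P^{rh_\sigma}\Big(\sum_{\sigma'\ne\sigma}f_{\sigma'}>f_\sigma\Big)\le\sum_{\sigma'\ne\sigma}\int\sqrt{f_\sigma f_{\sigma'}}\le e^{H-cL}\to0.$$

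Together with (7) and (8), this shows that with $Q$-probability tending to one,

$$\log\frac{dQ}{dP_0}\le\frac{Nr^2}2-H+o(L)=L'-\varepsilon L+o(L),$$

$$\log\frac{dP_1}{dP_0}\ge\frac{Nr^2}2-\frac{N(\rho-r)^2}2-H-o(L)\ge\log p+\varepsilon L-o(L).$$

Lemma 4.1 gives $N^*>N$.

**Part (c).** The profile $\rho\chi_m$ with $m=\lfloor\mu/(2w\rho)\rfloor$ is admissible. For $N\le m$ its samples are white noise. Hence $N^*\ge\mu/(2w\rho)$.

Put $\Lambda=a(\mu L/\rho)^{2/5}$ with a small constant $a\le1$. It remains to show $N^*\ge c\Lambda/\rho^2$. By (a) and the preceding bound, we may assume $\Lambda>\max\{L,\mu\rho\}$. Then

$$\rho^2\le L\Lambda^{-3/2}\le\Lambda^{-1/2}. \tag{9}$$

Let $N=\lfloor\Lambda/\rho^2\rfloor$, $k=\lceil\Lambda\rceil$ and $n=\lceil4\Lambda/L\rceil$. Split $[kn]$ into $k$ blocks of length $n$. Independently in each block, place a random sign $\xi_m$ at one uniform position and zeros elsewhere. Put $h=k^{-1/2}\sum\xi_m\chi_m$, and condition on $\|h\|_{\sup}\le C\sqrt{\log\Lambda}$, an event of probability at least $\frac12$. The profile $\rho h$ has supremum $o(1)$ by (9) and moment at most $2w\rho k^{3/2}n\le\mu$. It is therefore admissible.

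For two draws with covariances $w(I+\rho E)$ and $w(I+\rho E')$, the inner product of the likelihood ratios under white noise is

$$\det(I-\rho^2EE')^{-1/2}\le\exp\Big(\frac{\rho^2}k\sum_m(N-m)_+\xi_m\xi'_m+CN\rho^4\log\Lambda\Big).$$

Here we expanded the logarithm and used $\|EE'\|_F^2\le CN\log\Lambda$. The last term is $o(L)$ by (9). Removing the conditioning, the second moment of the mixture's likelihood ratio is at most

$$4e^{o(L)}\Big(1+\frac{\cosh(\Lambda/k)-1}n\Big)^k\le e^{L/4+o(L)}.$$

Place this edge uniformly on one of $\lfloor p/2\rfloor$ disjoint pairs, and let all other nodes be white with variance $w$. The likelihood ratio against the empty graph has second moment at most $1+3e^{L/4+o(L)}/p$. For a scheme with error at most $\delta$, Cauchy–Schwarz on the event that its output is nonempty gives $(1-\delta)^2\le\delta+o(1)$. This is false for $\delta\le\frac14$, so $N^*>N$.

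**Part (d).** Fix a smooth even function $b_0$ with $1_{[-2,2]}\le b_0\le1_{[-4,4]}$. Let $b(\theta)=b_0(\theta/\rho^2)$ for $|\theta|\le\frac12$, extended periodically. For each set $U$ of $d+1$ nodes with indicator vector $\mathbf 1_U$, take

$$S=(d+2)I-b\,\mathbf 1_U\mathbf 1_U^T.$$

The eigenvalues lie in $[1,d+2]$, and the moment is $\sum_m|m|\rho^2|\hat b_0(\rho^2m)|\le C_0/\rho^2$. The CIG is the clique on $U$. Where $b=1$ its partial coherences equal $\frac12$, so their $L^2$ norms are at least $\rho$.

Let $t_1,\dots,t_N\in[0,1]$ be the eigenvalues of $T(b)$. Their sum is at most $8N\rho^2$. The divergence from white noise of variance $d+2$ is at most

$$-\frac12\sum_n\log\Big(1-\frac{d+1}{d+2}t_n\Big)\le4N\rho^2\log(d+2),$$

by convexity. Fano's inequality over the $\binom p{d+1}$ sets $U$ proves (d). ∎

### 4.2. Proof of Theorem 3.2

From now on $N=\lceil(1+\varepsilon)N_0\rceil$, $q\le4d+4$ and $\mu=o(\mu_c)$. Thus

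$$N\asymp L/\rho^2,\qquad\mu/N=o(\rho),\qquad\mu=o(L^{5/4}).$$

Every $S\in\mathcal S_q$ is $C\mu$-Lipschitz in $\theta$. Inversion, the square root and $F$ have bounded first and second derivatives on $\{I\preceq A\preceq BI\}$. Integrating near the maximum shows that any periodic $C\mu$-Lipschitz function satisfies

$$\|W\|_{\sup}\le C\big(\|W\|_2+(\mu\|W\|_2^2)^{1/3}\big). \tag{10}$$

**Lemma 4.2.** *For $S\in\mathcal S_q$ and bounded Hermitian $W$,*

$$\Big|\operatorname{tr}T(W)T(S)-N\!\int\operatorname{tr}WS\Big|\le C\mu\|W\|_2,$$

$$\|T(S)^{1/2}T(W)T(S)^{1/2}\|_F\le(1+o(1))\sqrt N\,\|S^{1/2}WS^{1/2}\|_2.$$

*Proof.* The first left side equals $|\sum_m\min\{|m|,N\}\operatorname{tr}(W_{-m}R[m])|$, so (1) gives the first bound.

For the second, view symbols as convolution operators on $\ell^2(\mathbb Z;\mathbb C^q)$. Let $\Pi$ project onto the times $[N]$, and put $G=S^{1/2}$. By polar decomposition of $G\Pi$, the left side is $\|G\Pi W\Pi G\|_F$. With $E=G\Pi-\Pi G$,

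$$G\Pi W\Pi G=\Pi GWG\Pi+EW\Pi G-\Pi GWE.$$

The first term has norm at most $\sqrt N\|GWG\|_2$.

By Jackson's theorem [19], $G$ is uniformly within $C\mu/M$ of a trigonometric polynomial of degree $M=\lceil\sqrt{(1+\mu)N}\rceil$. Hence $E$ is the sum of an operator of norm $O(\mu/M)$ and an operator of norm $O(1)$ whose rows and columns involve at most $4M$ times. The last two terms thus have Frobenius norm at most

$$C(\sqrt M+\sqrt N\mu/M)\|W\|_2=o(\sqrt N)\|W\|_2.$$

Finally, $\|W\|_2\le\|GWG\|_2$. ∎

Set $s=\tanh z_0/(\tanh z_0+\tanh y_0)$, which lies in $[\frac12,\frac23]$ by (4). Write $J(S_0,S_1)=J_s(T(S_0),T(S_1))$. The next lemma shows that constant coherence is the least favorable alternative.

**Lemma 4.3.** *If $S_0,S_1\in\mathcal S_q$ and $\|S_1-S_0\|_2\ge\rho$, then $J(S_0,S_1)\ge cN\|S_1-S_0\|_2^2$. If $S_0\in\mathcal H_0$ and $S_1\in\mathcal H_1$, then*
$$J(S_0,S_1)\ge(1-s)L'+sL+\varepsilon L-o(L).$$

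*Proof.* In both cases $\Delta=S_1-S_0$ has $\|\Delta\|_2\ge c\rho$, since $F$ is Lipschitz. For $S$ on the segment between $S_0$ and $S_1$, put $W=S^{-1}\Delta S^{-1}$ and $a=\|S^{-1/2}\Delta S^{-1/2}\|_2\ge c\rho$. Lemma 4.2 gives

$$\operatorname{tr}T(W)T(\Delta)\ge Na^2-C\mu a=(1-o(1))Na^2.$$

Cauchy–Schwarz and the second bound of that lemma now give

$$\|T(S)^{-1/2}T(\Delta)T(S)^{-1/2}\|_F^2\ge(1-o(1))Na^2.$$

By (6),

$$J(S_0,S_1)\ge(1-o(1))N\int J_s(S_0(\theta),S_1(\theta))\,d\theta. \tag{11}$$

This proves the first claim.

For the second, fix $\theta$ and write $|F(S_1(\theta))|=r=\tanh\xi$. In terms of the inverses $K_0,K_1$,

$$2J_s=\log\det(sK_1+(1-s)K_0)-s\log\det K_1-(1-s)\log\det K_0.$$

The log-determinant of a Schur complement is concave, so passing to the leading $2\times2$ blocks cannot increase this expression. After a diagonal congruence, the blocks are $\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)$ and $\operatorname{diag}(x_1,x_2)$. Replacing $x_1,x_2$ by $x=\sqrt{x_1x_2}$ cannot increase it either.

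Write the eigenvalues $s(1\pm r)+(1-s)x$ of the mixture as $\lambda e^{\pm z}$. Dividing by $e^{\pm z}$ and averaging gives

$$\lambda=s\sqrt{1-r^2}\cosh(\xi-z)+(1-s)x\cosh z.$$

By concavity of the logarithm,

$$J_s\ge\log\lambda-s\log\sqrt{1-r^2}-(1-s)\log x\ \ge\ \varphi(\xi):=\min_z\{(1-s)\psi(z)+s\psi(\xi-z)\}.$$

The function $\varphi$ is convex. At the minimizer, $u:=\varphi'(\xi)=(1-s)\tanh z=s\tanh(\xi-z)$. The addition formula gives $r=u/(s(1-s)+u^2)$, and hence

$$\frac{d\varphi}{d(r^2)}=\frac{s(1-s)+u^2}{2(1-r^2)}.$$

This derivative is positive and increasing. So $\varphi$ is increasing and convex as a function of $r^2$, and Jensen's inequality bounds the integral in (11) below by $\varphi(\zeta)$. By the choice of $s$, the minimizer at $\xi=\zeta$ is $z_0$. Thus $N_0\varphi(\zeta)=(1-s)L'+sL\ge L$, which proves the claim. ∎

**Lemma 4.4.** *There are $\eta\to0$ and finite sets $\mathcal N_q\subset\mathcal S_q$ with two properties.*

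*(i) Each $S\in\mathcal S_q$ has a representative $S^\circ\in\mathcal N_q$ with $\|S-S^\circ\|_2\le\eta\rho$ and $\|S-S^\circ\|_{\sup}\le\eta$. If $S$ lies in $\mathcal H_0$ or $\mathcal H_1$, then $S^\circ$ lies in the same hypothesis.*

*(ii) An $L^2$ ball of radius $k\rho$, $k\ge1$, contains at most $k^{q^2}e^{o(L)}$ points of $\mathcal N_q$.*

*Proof.* Since $(\mu/\rho)^{2/3}=o(L)$, we can choose integers $n$ with $L^{9/10}\le n=o(L)$ and $\mu n^{-3/2}=o(\rho)$.

Suppose $\mu>0$, and consider an entry $\sum_{m\ne0}a_m\chi_m$ of $S-R[0]$. Put $\tau=\mu/n^2$. Discarding the lags $|m|>n^2$ costs at most $\tau$ uniformly. Round each remaining $a_m/\tau$ to an adjacent integer $b_m$, independently and without bias. Then $\mathrm E\sum|m||b_m|\le n^2$, and the total variance of the $\tau b_m$ is at most

$$\sum_m\min\{\tau^2,\tau|a_m|\}\le2n\tau^2+\tau\mu/n=3n\tau^2.$$

Apply Markov's inequality to $\sum|m||b_m|$ and to the squared $L^2$ rounding error. Apply Bernstein's inequality on a grid of $O(n^2)$ frequencies, which controls the supremum of a polynomial of degree $n^2$. Some rounding then has $\sum|m||b_m|\le4n^2$, $L^2$ error $O(\mu n^{-3/2})=o(\rho)$, and uniform error $O(\mu n^{-3/2}\log n)=o(1)$. The number of possible integer vectors is at most

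$$e^{4n}\prod_{m\ge1}\coth^2\frac m{2n}\le e^{4n+\pi^2n/2}=e^{o(L)}.$$

For $\mu=0$ there is nothing to approximate.

Group the SDMs by these approximants, by $R[0]$ rounded to a grid of mesh $\rho/L$, and by membership in the two hypotheses. Keep one SDM from each group. A ball of radius $k\rho$ meets at most $(CkL)^{q^2}e^{o(L)}$ groups. ∎

We record two consequences. First, summing over shells with Lemmas 4.3 and 4.4 gives a constant $C_1$ such that, for each $S\in\mathcal N_q$,

$$\sum_{S'\in\mathcal N_q:\ \|S'-S\|_2>C_1\rho}\big(e^{-J(S,S')}+e^{-J(S',S)}\big)\le e^{-4L}. \tag{12}$$

Second, let $S,S'\in\mathcal S_q$ be within $\eta\rho$ in $L^2$ and within $\eta<\frac12$ uniformly. Then every event $A$ satisfies

$$P_S(A)\le e^{C\eta L}P_{S'}(A)^{1-2\eta}. \tag{13}$$

Indeed, the eigenvalues $1+\lambda$ of $T(S')^{-1}T(S)$ have $|\lambda|\le\eta$ and $\sum\lambda^2\le N\eta^2\rho^2$. For $\alpha=1/(2\eta)$,

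$$\mathrm E_{S'}(f_S/f_{S'})^\alpha=\prod_\lambda(1+\lambda)^{-(\alpha-1)/2}\big(1-(\alpha-1)\lambda\big)^{-1/2}\le e^{C\alpha^2\sum\lambda^2},$$

and Hölder's inequality gives (13).

**Lemma 4.5.** *The test (3) errs with probability at most $e^{-L'-\varepsilon L+o(L)}$ under $\mathcal H_0$, and at most $e^{-L-\varepsilon L+o(L)}$ under $\mathcal H_1$.*

*Proof.* By Markov's inequality, the error at a net point $S_0\in\mathcal H_0$ is at most $p^{-s}\sum_{S_1}e^{-J(S_0,S_1)}$. At a net point $S_1\in\mathcal H_1$ it is at most $p^{1-s}\sum_{S_0}e^{-J(S_0,S_1)}$. Each sum runs over the net points of the other hypothesis. Bound the $e^{o(L)}$ terms within distance $C_1\rho$ by Lemma 4.3, and the rest by (12). Since $\log p=L'-L$, this proves the claim on the net. Inequality (13) extends it to both hypotheses. ∎

Consequently, $p^2e^{o(L)}$ prescribed tests under $\mathcal H_0$ and $pe^{o(L)}$ prescribed tests under $\mathcal H_1$ are all correct with probability $1-o(\delta)$. It remains to find the right nodes to condition on.

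**General graphs.** Assume $(1+\mu)\rho^2\le c_0\le1$, and put $\kappa=((1+\mu)\rho^2)^{1/3}$. Fix $\gamma\in(0,\frac1{100}]$, depending only on $B$, with

$$2(1-7\gamma)^2/(1+\beta)\ge1+\gamma. \tag{14}$$

The constants $C$ below do not depend on $c_0$. We choose $c_0$ so small that each of the finitely many terms $C\kappa+o(1)$ that occur is eventually at most $\gamma$.

Let $U_i$ consist of node $i$ and its neighbors, and put $u_i=Ke_i/\sqrt{K_{ii}}$, with entries $u_{i,j}$. If $U\supseteq U_i$, then $S_U^{-1}e_i$ is the restriction of $Ke_i$ to $U$. Hence $u_i$ is a smooth function of $S_{U_i}$, and $\Gamma_{ij}=F(S_{U_i\cup U_j})$ when $i,j$ are listed first. Moreover,

$$Su_i=e_i/u_{i,i},\qquad u_i^HSu_i=1,\qquad u_i^HSu_j=\Gamma_{ij}.$$

*Step 1: pilot estimates.* Estimate each $2\times2$ principal submatrix of $S$ by maximum likelihood over $\mathcal N_2$. By (12) and (13), all $L^2$ errors are at most $(C_1+1)\rho$ with probability $1-o(\delta)$. We work on this event.

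Choose an SDM $S'$ of the class $\mathcal M$ whose submatrices are within $(C_1+1)\rho$ of all these estimates. We have $K'-K=K'(S-S')K$, and the rows and columns of $K$ and $K'$ have at most $d+1$ nonzero entries. Hence $\|u_i'-u_i\|_2\le C\rho$.

Replace $S'_{U_i'}$ by its net representative, and let $\tilde u_i$ be the resulting normalized column, extended by zeros. By (10),

$$\|\tilde u_i-u_i\|_2\le C_2\rho,\qquad\|\tilde u_i-u_i\|_{\sup}\le C\kappa. \tag{15}$$

By Lemma 4.4(ii), $\tilde u_i$ lies in a deterministic list of at most $p^de^{o(L)}$ functions, each satisfying (15).

Declare $i<j$ an edge if $\|\tilde u_{j,i}\|_2>C_2\rho$. These decisions are correct. Every remaining pair is *weak*, meaning that $\|\Gamma_{ij}\|_2\le C_3\rho$ with $C_3=1+2C_2\sqrt B$. By (10), weak pairs have $\|\Gamma_{ij}\|_{\sup}\le C\kappa$.

*Step 2: a dictionary.* We construct a deterministic set $\mathcal D$ of $e^{o(L)}$ functions $h$, closed under conjugation, with $\|h\|_2=1$ and $\|h\|_{\sup}\le C\kappa/\rho$. It will satisfy

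$$\max_{h\in\mathcal D}\operatorname{Re}\int\bar h\,\Gamma_{ij}\ge\rho-o(\rho)\quad\text{for every weak edge.} \tag{16}$$

Consider all $A=A_0+D\in\mathcal S_q$ with $2\le q\le2d+2$, $A_0=\int A$ and $\rho\le\|F(A)\|_2\le C_3\rho$. Group them by the approximants of $D$ from Lemma 4.4, by $A_0$ rounded to mesh $L^{-2}$, and by $F(A_0)$ rounded to mesh $\rho/L$. Since $|F(A_0)|\le C(\rho+\mu)\le C\rho L^{3/2}$, there are $e^{o(L)}$ groups.

Use $F(A)=F(A_0)+\int_0^1F'(A_0+tD)[D]\,dt$ and $\|D\|_{\sup}\le C\min\{1,\mu\}$. Two members $A,\tilde A$ of a group then satisfy

$$\|F(A)-F(\tilde A)\|_2\le C\big(\rho/L+\|D-\tilde D\|_2+\mu L^{-2}\big)=o(\rho).$$

Let $\mathcal D$ contain $F(A)/\|F(A)\|_2$ and its conjugate for one member of each group. This gives (16), and (10) gives the uniform bound.

*Step 3: bias correction.* Let $\hat S=N^{-1}\hat{\mathbf x}\hat{\mathbf x}^H$ be the periodogram, where $\hat{\mathbf x}=\sum_{n\in[N]}\mathbf x[n]\chi_n$. Define

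$$\hat\Gamma_{ij}=\frac{\overline{\tilde u_{i,j}}}{\tilde u_{j,j}}+\frac{\tilde u_{j,i}}{\tilde u_{i,i}}-\tilde u_i^H\hat S\tilde u_j,\qquad V_{ij}=\sqrt{N/2}\,\max_{h\in\mathcal D}\operatorname{Re}\int\bar h\,\hat\Gamma_{ij}.$$

Compare this with the identity

$$\Gamma_{ij}=\frac{\overline{\tilde u_{i,j}}}{u_{j,j}}+\frac{\tilde u_{j,i}}{u_{i,i}}-\tilde u_i^HS\tilde u_j+(\tilde u_i-u_i)^HS(\tilde u_j-u_j).$$

For a weak pair, $\tilde u_{i,j}$ and $\tilde u_{j,i}$ have $L^2$ norm $O(\rho)$. So (15) yields

$$\|\hat\Gamma_{ij}-\Gamma_{ij}+\tilde u_i^H(\hat S-S)\tilde u_j\|_2\le C\kappa\rho. \tag{17}$$

For a standard Gaussian vector $g$ and a symmetric matrix $A$, we have

$$|g^TAg-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|_{\rm op}t$$

with probability at least $1-2e^{-t}$. This follows as in [20] from $\log\mathrm Ee^{x(g_1^2-1)}\le x^2/(1-2|x|)$ for $|x|<\frac12$.

Let $W$ be deterministic and supported on at most $4d+4$ nodes, with Hermitian part $W^\flat$. Then $\operatorname{Re}\int\operatorname{tr}W\hat S$ is the quadratic form $N^{-1}T(W^\flat)$ in the samples. By Lemma 4.2, with probability at least $1-2e^{-t}$,

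$$\Big|\operatorname{Re}\!\int\operatorname{tr}W(\hat S-S)\Big|\le(2+o(1))\|S^{1/2}W^\flat S^{1/2}\|_2\sqrt{\frac tN}+\frac{Ct\|W\|_{\sup}+C\mu\|W\|_2}N. \tag{18}$$

Apply (18) to $W=\bar h(\tilde u_j\tilde u_i^H-u_ju_i^H)$ for all pairs, all $h\in\mathcal D$ and all members of the lists from Step 1. There are at most $e^{CL}$ such functions, each with $\|W\|_2\le C\kappa$ and $\|W\|_{\sup}\le C\kappa/\rho$. Taking $t$ to be a large multiple of $L$ bounds all these deviations by $(C\kappa+o(1))\rho$, with probability $1-o(\delta)$.

Put

$$Z_{ij}(h)=\sqrt{N/2}\,\operatorname{Re}\int\bar h\,u_i^H(\hat S-S)u_j,\qquad Y_{ij}=Y_{ji}=\max_{h\in\mathcal D}|Z_{ij}(h)|.$$

By (5), (16) and (17), we obtain

$$\begin{aligned}V_{ij}&\le Y_{ij}+\gamma\sqrt L&&\text{for non-edges},\\ V_{ij}&\ge\sqrt L+\sqrt{L'}-Y_{ij}-\gamma\sqrt L&&\text{for weak edges}.\end{aligned} \tag{19}$$

*Step 4: the undecided pairs form a matching.* Let $\{i,j\}$ and $\{i,l\}$ be distinct weak pairs. Put $\beta_{jl}=\beta$ if $j$ and $l$ are adjacent, and $\beta_{jl}=0$ otherwise. For real $a,b$ with $a^2+b^2=1$ and $h,h'\in\mathcal D$, let $u=a\bar hu_j+b\bar h'u_l$ and $W=uu_i^H$. Then

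$$2\|S^{1/2}W^\flat S^{1/2}\|_2^2\le\int\big(u^HSu+|u_i^HSu|^2\big)\le1+\beta_{jl}+C\kappa^2.$$

For $t\le5L$, (18) therefore gives

$$\Pr\Big(|aZ_{ij}(h)+bZ_{il}(h')|>\sqrt{(1+\beta_{jl})t}+\gamma\sqrt L\Big)\le2e^{-t}. \tag{20}$$

For a single pair, the same bound holds with $b=0$ and $\beta_{jl}=0$.

Let $\tau_{ij}=\sqrt{L'}$ for non-edges and $\tau_{ij}=\sqrt L$ for edges. Take $t=(1+\gamma)^2\tau_{ij}^2$ in the single-pair bound. A union bound over $\mathcal D$, at most $p^2$ non-edges and at most $dp$ edges shows that, with probability $1-o(\delta)$, all weak pairs have $Y_{ij}\le\tau_{ij}+3\gamma\sqrt L$.

Declare a remaining pair an edge if $V_{ij}>\sqrt{L'}+4\gamma\sqrt L$, and a non-edge if $V_{ij}<\sqrt{L'}-4\gamma\sqrt L$. By (19), these decisions are correct, and each undecided pair has $Y_{ij}\ge(1-5\gamma)\tau_{ij}$.

Apply (20) with $(a,b)$ proportional to $(\pm\tau_{ij},\pm\tau_{il})$, and take a union over $h,h'$. The probability that both $Y_{ij}$ and $Y_{il}$ are this large is at most

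$$\exp\Big(-(1-7\gamma)^2\,\frac{\tau_{ij}^2+\tau_{il}^2}{1+\beta_{jl}}+o(L)\Big).$$

We sum over three kinds of triples $(i,j,l)$.

- The nodes $j,l$ are not adjacent, and $k\in\{0,1,2\}$ of the two pairs are non-edges. There are $O(p^{1+k})$ such triples, and $\tau_{ij}^2+\tau_{il}^2=2L+k\log p$. They contribute at most $pe^{-2L+56\gamma L+o(L)}$.
- The nodes $j,l$ are adjacent, and both pairs are non-edges. There are $O(p^2)$ such triples. By (14), they contribute at most $p^2e^{-(1+\gamma)L'+o(L)}$.
- The nodes $j,l$ are adjacent, and at least one of the pairs is an edge. There are $O(p)$ such triples. By (14), they contribute at most $pe^{-(1+\gamma)L+o(L)}$.

Each contribution is $o(\delta)$. So, with probability $1-o(\delta)$, no two undecided pairs share a node.

*Step 5: the final decisions.* If $\{i,j\}$ is undecided, every other pair containing $i$ or $j$ has been decided correctly. The scheme therefore knows the true set $U_i\cup U_j$ and applies (3) to it. These sets are deterministic. By Lemma 4.5, their tests are correct for all pairs simultaneously with probability $1-o(\delta)$, so reusing the data causes no loss. This proves the theorem when $(1+\mu)\rho^2\le c_0$.

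**Forests.** We may now assume $(1+\mu)\rho^2>c_0$, so that $\rho^{-2}\le CL^{5/4}$.

The matrix $S_U^{-1}$ is a Schur complement of $K$. Its diagonal entries are at most those of $K$. Its $(i,j)$ entry equals $K_{ij}$ unless some path of length at least two from $i$ to $j$ has all its interior nodes outside $U$. In a forest this has two consequences:

- For an edge $\{i,j\}$, every list $U=(i,j,\dots)$ has $S_U\in\mathcal H_1$.
- For nonadjacent $i,j$ in the same tree, the list $U=(i,j,l)$ has $S_U\in\mathcal H_0$ when $l$ is the neighbor of $i$ on the path to $j$.

Let $A_i=\{l\ne i:\|S_{il}\|_2>\rho/L^2\}$. Since $\sum_l|S_{il}|^2\le B^2$, we have $|A_i|\le B^2L^4/\rho^2=e^{o(L)}$.

For $l\notin A_i\cup\{i\}$, the SDM of $(x_i,x_l)$ is within $o(\rho)$ of its diagonal part in $L^2$. By (10), it is also within $o(1)$ uniformly. The diagonal part lies in $\mathcal H_0$. By (13) and Lemma 4.5, the test on $(i,l)$ fires with probability at most $e^{-L'-\varepsilon L+o(L)}$.

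Hence, with probability $1-o(\delta)$, all of the following hold:

- No test on $(i,l)$ with $l\notin A_i$ fires. This includes all pairs from different trees.
- For each edge $\{i,j\}$, in either order, the test on $(i,j)$ fires, and so does the test on $(i,j,l)$ for every $l\in A_i\setminus\{j\}$.
- For nonadjacent $i,j$ in the same tree, the test on $(i,j,l)$ does not fire for the separating neighbor $l$.

On this event the forest rule of Section 3.2 returns the true graph. ∎

## 5. Conclusions

Equation (2) gives the minimax sample size for learning the CIG of a Gaussian time series, up to a factor $1+o(1)$, for bounded-degree forests and for bounded-degree graphs with $(1+\mu)\rho^2\le c_0$. In these classes, temporal correlation is free to first order exactly when $\mu=o(\min\{\rho L^{3/2},L/\rho\})$. Far beyond this width the required sample size is larger by an unbounded factor.

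We have kept $d$ and $B$ fixed and have not addressed running time. We have not proved an upper bound matching Theorem 3.1(c), and the exact threshold for graphs with cycles remains open when $(1+\mu)\rho^2>c_0$.

## References

[1] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[2] G. Hannak, A. Jung, and N. Goertz, "On the information-theoretic limits of graphical model selection for Gaussian time series," arXiv:1403.0740.

[3] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. IEEE ISIT*, 2010.

[4] A. Jung, R. Heckel, H. Bölcskei, and F. Hlawatsch, "Compressive nonparametric graphical model selection for time series," arXiv:1311.3257.

[5] A. Jung, "Learning the conditional independence structure of stationary time series: A multitask learning approach," arXiv:1404.1361.

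[6] A. Jung, G. Hannak, and N. Görtz, "Graphical LASSO based model selection for time series," arXiv:1410.1184.

[7] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," arXiv:2111.07897; "Conditional independence graph learning from dependent data via time-delay embedding," arXiv:2611.34616.

[8] J. Krampe and E. Paparoditis, "Frequency domain statistical inference for high-dimensional time series," arXiv:2206.02250.

[9] N. Deb, Y. Kim, and S. Basu, "Inference for high-dimensional sparse spectral precision matrices," arXiv:2606.07986.

[10] N. Tran, O. Abramenko, and A. Jung, "On the sample complexity of graphical model selection from non-stationary samples," arXiv:1701.04724.

[11] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," arXiv:1703.04886.

[12] V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," arXiv:0909.5216.

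[13] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, 2018.

[14] Z. Gao and S. Stoev, "Fundamental limits of exact support recovery in high dimensions," arXiv:1811.05124.

[15] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[16] D. Kazakos and P. Papantoni-Kazakos, "Spectral distance measures between Gaussian processes," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[17] J. Janková and S. van de Geer, "Honest confidence regions and optimality in high-dimensional precision matrix estimation," arXiv:1507.02061.

[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[19] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954; A. Zygmund, *Trigonometric Series*, 3rd ed., Cambridge Univ. Press, 2002.

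[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
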